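\documentclass[english,10pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{partial-eclipse-problem}{Partial Eclipse Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Compressive classification of arbitrary convex bodies\\ and the partial eclipse problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many random linear measurements are needed to classify points drawn from two arbitrary convex bodies, or two arbitrary log-concave distributions.
When the number of measurements is large, but small compared with the effective rank of the classes, we prove that random projection is equivalent to adding Gaussian noise of an explicit variance and revealing one noisy scalar.
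Up to a polylogarithmic factor below the effective rank, we then give an asymptotically exact formula for the error of the best classifier.
The formula is a weighted Euclidean distance between the cumulant tensors of the classes, and it gives the required number of measurements with the sharp constant.
No sparsity, symmetry or independence is assumed, and the projected classes may be far from Gaussian.
\end{abstract}

\maketitle

\section{Introduction}

Compressed sensing recovers a signal from a few random measurements because the signal has few degrees of freedom.
When only a label is wanted, one hopes to do without such low-dimensional structure.
Bandeira, Mixon and Recht~\cite{BMR} made this hope precise for convex classes.
Their Rare Eclipse Problem asks when two convex sets have disjoint images under a random projection, and they bounded the necessary dimension for ellipsoids.
Disjointness is much more than a classifier needs, and they closed by asking for other notions of distortion and for the general property that makes a pair of classes compressible.
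Both requests lead to the following question:

\begin{quote}
Given two arbitrary convex bodies, how many random measurements does the best classifier need in order to tell which of them a random point came from?
\end{quote}

The difficulty is that the projected densities are not explicit.
Their values are volumes of high-dimensional sections, and the answer depends on the ratio of two such volumes to within a constant factor.
The central limit theorem for convex bodies replaces both densities by Gaussians when the projection dimension is small enough, but many pairs of classes only become distinguishable long after this approximation has failed.

In this paper, we compare the two classes directly, without approximating either projected density.
Section~2 describes the model, and Section~3 gives our two main results.
The first says that for convex classes, \textit{compression acts like noise}: taking $M$ random measurements of classes with total variance $T$ is as informative as observing every coordinate through Gaussian noise of variance $T/M$, together with a noisy reading of the size of the class.
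This holds until $M$ reaches a small constant fraction of the effective rank.
The second result evaluates the optimal error in closed form, with the difference between the $j$th cumulants of the classes entering at weight $(M/T)^j/j!$.
Section~4 works out examples and compares them with the Rare Eclipse Problem, and Section~5 lists what remains open.
The proofs are in the appendix.

\section{Our Model and Related Work}

A \textit{class} is a probability measure on $\R^N$ with a log-concave density.
The uniform measure on a convex body is the main example.
Given classes $\mu_1$ and $\mu_2$, we draw a label $L$ uniformly from $\{1,2\}$ and then a point $X\sim\mu_L$.
The classifier knows the classes and an $M\times N$ matrix $P$, and it sees $PX$.
If $f_i$ is the density of $PX$ in class $i$, the least possible probability of error is
\[
\err(P):=\frac12\int_{\R^M}\min\{f_1,f_2\}.
\]
We take $P$ to have iid $\mathcal N(0,1)$ entries.
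Since $\err(P)$ depends only on the row space, this is the same as projecting onto a uniformly random subspace.
Disjoint shadows give $\err(P)=0$.
We allow the shadows to overlap, as long as the overlap seldom causes a mistake:

\begin{partial-eclipse-problem}
Given classes $\mu_1,\mu_2$ and $\eta\in(0,1/2)$, find the least number of rows $M_\eta$ for which $\E\err(P)\leq\eta$.
\end{partial-eclipse-problem}

Write $c_i$ and $\Sigma_i$ for the mean and covariance of $\mu_i$, and put
\[
T_i:=\Tr\Sigma_i,\qquad T:=\max\{T_1,T_2\},\qquad
r:=\frac{T}{\max_i\|\Sigma_i\|_{\mathrm{op}}},\qquad
\lambda:=\frac1{\sqrt2}\log\frac{T_1}{T_2}.
\]
We call $r$ the \textit{effective rank}.
It equals $N$ for isotropic classes.
The $j$th cumulant $\kappa_j(\mu)$ is the tensor of $j$th derivatives of $\theta\mapsto\log\int e^{\langle\theta,x\rangle}d\mu(x)$ at $0$, so $\kappa_1$ is the mean and $\kappa_2$ is the covariance.
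For vectors and tensors, $\|\cdot\|^2$ is the sum of the squared entries.
The standard normal distribution function is $\Phi$.

We now review related work.
The Rare Eclipse Problem is governed by the Gaussian width of a cone~\cite{Gordon,ALMT,BMR}.
Its threshold persists for other matrices with independent entries~\cite{OT}, and a quantized version appears in~\cite{CXJ}.
The probability of misclassification has been studied for classes that are points~\cite{Haupt}, low-dimensional manifolds~\cite{Davenport} or low-rank Gaussians~\cite{Reboredo}, and Dasgupta~\cite{Dasgupta} showed that well-separated Gaussians survive random projection.
We know of no earlier result that determines this probability for general convex classes.

A second line of work shows that low-dimensional projections are nearly Gaussian~\cite{Sudakov,DF}.
For isotropic log-concave measures, Klartag~\cite{Klartag1,Klartag2} proved this in total variation for $M\leq N^c$, with $c$ a small constant, and Eldan and Klartag~\cite{EK} gave a pointwise version.
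Optimal rates for $M=1$ were found recently~\cite{Hu,Klartag3}.
These theorems compare one class with a Gaussian, whereas we compare two arbitrary classes at all sublinear dimensions.
We rely on two recent preprints in this area: Letwin's variance bound for quadratic forms~\cite{Letwin}, and the proof of the Kannan--Lov\'asz--Simonovits conjecture and accompanying cumulant bounds by Bizeul, Klartag and Lehec~\cite{BKL}, which builds on a criterion of Song and Zhang.

Finally, the idea that random measurements behave like a Gaussian channel comes from the replica analysis of linear estimation~\cite{GV}.
For signals with iid coordinates, Reeves and Pfister~\cite{RP} and Barbier, Macris, Dia and Krzakala~\cite{BMDK} proved the resulting formula for the mutual information up to an error $o(N)$.
From these papers we borrow the strategies of adding one measurement at a time and of interpolating with a Gaussian channel.
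A label carries only one bit, so we need an error $o(1)$, and we need it without independence.

\section{Theoretical Results}

For $m>0$, consider the \textit{noise experiment} in which the classifier sees
\begin{equation}\label{eq.noise}
X+\sqrt{T/m}\,Z\qquad\text{and}\qquad\log T_L+\sqrt{2/m}\,Z_0,
\end{equation}
where $Z\in\R^N$ and $Z_0\in\R$ are independent standard Gaussians.
Let $e(m)$ denote the least probability of error in this experiment, a nonincreasing function of $m$.
The scalar in~\eqref{eq.noise} accounts for the fact that $\|P(X-c_L)\|^2/M$ estimates $T_L$ with relative error about $\sqrt{2/M}$.

\begin{theorem}[Compression acts like noise]\label{thm.equiv}
There is an absolute constant $C_1$ such that the following holds.
Take any two classes, any $\eps\in(0,1/2]$, and any integer $M$ with $\eps^{-C_1}\leq M\leq\eps^{C_1}r$.
Then with probability at least $1-\eps$,
\[
e\big((1+\eps)M\big)-\eps\ \leq\ \err(P)\ \leq\ e\big((1-\eps)M\big)+\eps.
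\]
\end{theorem}

Some hypothesis like convexity is necessary.
One random measurement almost surely separates the even vertices of $\{\pm1\}^N$ from the odd ones, while noise of constant variance hides the parity almost completely.

The proof considers a classifier who holds both some measurements and a noisy copy of $X$.
Its posterior within each class is still log-concave, and so the \textit{next} measurement is nearly Gaussian in each class, even when the measurements are jointly far from Gaussian.
The value of that measurement is therefore determined by the distance between the two posterior means and by $\lambda$.
The same quantities determine the value of raising $m$ by one in~\eqref{eq.noise}.
This lets us trade one resource for the other without ever computing the posterior means.

From here on, limits refer to an arbitrary sequence of pairs of classes with $r\to\infty$.
Theorem~\ref{thm.equiv} identifies the property that makes convex classes compressible:
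they can be classified with vanishing error from $o(r)$ measurements if and only if $e(m)\to0$ for some $m=o(r)$.
(Increase $M$ or $m$ to $\sqrt r$ if necessary, and let $\eps\to0$ slowly.)
Our second result evaluates the error.
Put $J:=\lceil\log r\rceil$ and define $\Delta(m)\geq0$ by
\begin{equation}\label{eq.Delta}
\Delta(m)^2:=m\lambda^2+\sum_{j=1}^{J}\frac1{j!}\Big(\frac mT\Big)^j\big\|\kappa_j(\mu_1)-\kappa_j(\mu_2)\big\|^2.
\end{equation}

\begin{theorem}[The optimal error]\label{thm.formula}
There is an absolute constant $C_2$ such that if $M\to\infty$ and $M\leq r/(\log r)^{C_2}$, then
\[
\err(P)-\Phi\big(-\Delta(M)/2\big)\longrightarrow0\qquad\text{in probability.}
\]
\end{theorem}

The number $\Phi(-\Delta/2)$ is the error in deciding between two points at distance $\Delta$ in standard Gaussian noise.
In this sense each class behaves like a single point, whose coordinates are its log-size and its rescaled cumulants.
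Theorem~\ref{thm.formula} follows from Theorem~\ref{thm.equiv} and the following computation:

\begin{proposition}\label{prop.noise}
If $m\leq r/(\log r)^2$, then $e(m)-\Phi(-\Delta(m)/2)\to0$.
\end{proposition}

Inverting the formula solves the Partial Eclipse Problem in this range:

\begin{corollary}\label{cor.count}
Fix $\eta\in(0,1/2)$, and suppose $m_\eta$ solves $\Delta(m_\eta)=2\Phi^{-1}(1-\eta)$.
If $m_\eta\to\infty$ and $m_\eta=o(r/(\log r)^{C_2})$, then $M_\eta=(1+o(1))m_\eta$.
In particular, up to factors depending only on $\eta$,
\[
M_\eta\asymp m_0:=\min\bigg\{\frac1{\lambda^2},\ \min_{1\leq j\leq J}T\bigg(\frac{j!}{\|\kappa_j(\mu_1)-\kappa_j(\mu_2)\|^2}\bigg)^{1/j}\bigg\}.
\]
\end{corollary}

\begin{proof}
The function $\Delta(m)^2/m$ is nondecreasing.
Hence for fixed $\delta\in(0,1)$, Theorem~\ref{thm.formula} shows that $\E\err(P)$ is eventually below $\eta$ at $M=\lceil(1+\delta)m_\eta\rceil$ and above $\eta$ at $M=\lfloor(1-\delta)m_\eta\rfloor$.
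Adding rows never increases the error, and the first claim follows.
For the second, $\Delta(xm_0)^2\geq x$ when $x\geq1$, and $\Delta(xm_0)^2\leq3x$ when $x\leq1/2$.
\end{proof}

Usually only a few terms of~\eqref{eq.Delta} matter.
We show in Section~\ref{sec.tools} that for fixed $j_0\geq2$ and $m\leq r/(\log r)^2$,
\begin{equation}\label{eq.tail}
\sum_{j=j_0}^{J}\frac1{j!}\Big(\frac mT\Big)^j\big\|\kappa_j(\mu_1)-\kappa_j(\mu_2)\big\|^2=O\big(r(m/r)^{j_0}\big).
\end{equation}
Thus when $M\leq r^{1-\delta}$ for a fixed $\delta\in(0,1)$, the cumulants of order greater than $1/\delta$ can be dropped.

\subsection{The case of two ellipsoids}

Let $\mathcal B$ denote the unit ball.

\begin{corollary}\label{cor.ellipsoids}
Let $\mu_i$ be uniform on $c_i+A_i\mathcal B$ with $A_i$ positive definite, and put $\alpha:=\max_i\|A_i\|$.
Then Theorem~\ref{thm.formula} holds with $\Delta(M)^2$ replaced by
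\[
2M\log^2\frac{\|A_1\|}{\|A_2\|}+\frac{M(N+2)\|c_1-c_2\|^2}{\alpha^2}+\frac{M^2\|A_1^2-A_2^2\|^2}{2\alpha^4}.
\]
\end{corollary}

\begin{proof}
Here $\Sigma_i=A_i^2/(N+2)$, and $\mu_i$ is the law of $c_i+\Sigma_i^{1/2}U$ with $U$ uniform on $\sqrt{N+2}\,\mathcal B$.
Couple $U$ with a standard Gaussian vector $U'$ pointing in the same direction, so that $\E\|U-U'\|=O(1)$.
Replacing $U$ by $U'$ then changes the law of~\eqref{eq.noise} by $O(\sqrt{m/r})$ in total variation.
We may therefore apply Proposition~\ref{prop.noise} to Gaussian classes, whose cumulants vanish beyond the second, and conclude by Theorem~\ref{thm.equiv}.
\end{proof}

The three terms detect a difference in size, in position and in shape.

\subsection{The case of matching moments}

The authors of~\cite{BMR} suggest that general convex classes are represented by their ellipsoids of inertia.
By~\eqref{eq.tail}, this is correct for the Partial Eclipse Problem when $M=o(r^{2/3})$.
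Beyond that point, the higher moments come into view one at a time:

\begin{corollary}\label{cor.moments}
Fix $j\geq3$, and suppose $\mu_1$ and $\mu_2$ have the same moments of all orders less than $j$.
If $M\to\infty$ and $M=o(r^{1-1/(j+1)})$, then
\[
\err(P)-\Phi\bigg(-\frac{(M/T)^{j/2}}{2\sqrt{j!}}\big\|\kappa_j(\mu_1)-\kappa_j(\mu_2)\big\|\bigg)\longrightarrow0\qquad\text{in probability.}
\]
In particular, $\err(P)\to1/2$ in probability whenever $M=o(r^{1-1/j})$.
The exponent $1-1/j$ is sharp for every $j$.
\end{corollary}

\begin{proof}
Both limits follow from Theorem~\ref{thm.formula} and~\eqref{eq.tail}.
For sharpness, let $\varphi$ be the standard normal density and let $\chi\geq0$ be a nonzero smooth function of compact support.
For small $\delta>0$, the functions $\varphi\pm\delta\chi^{(j)}$ are log-concave densities whose moments first differ at order $j$.
Their $N$-fold products have $r=T=N$ and $\|\kappa_j(\mu_1)-\kappa_j(\mu_2)\|^2\asymp N$, so $M_\eta\asymp N^{1-1/j}$.
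\end{proof}

\subsection{The case of multiple convex sets}

Take a fixed number $K$ of equally likely classes with projected densities $f_1,\dots,f_K$.
The optimal error is $\frac1K\int(\sum_if_i-\max_if_i)$.
It lies between $\frac2K\max_{i<j}\err_{ij}(P)$ and $\frac2K\sum_{i<j}\err_{ij}(P)$, where $\err_{ij}$ is the error for the pair $(i,j)$.
Consequently, if each pair satisfies the hypotheses of Theorem~\ref{thm.formula}, then the error tends to zero if and only if $\Delta(M)\to\infty$ for every pair.

\section{Classification versus separation}

We illustrate the formula with three toy examples, writing $z:=\Phi^{-1}(1-\eta)$.

First take two unit balls whose centers are at distance $\zeta$.
Disjoint shadows require $\zeta>2$ and about $4N/\zeta^2$ measurements~\cite{BMR}.
In contrast, if $\zeta=N^{-\delta}$ with $0<\delta<1/2$, then Corollary~\ref{cor.ellipsoids} gives $M_\eta\sim4z^2/\zeta^2$.
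The balls are allowed to intersect, and the factor $N$ is gone.

Next take the cube $Q=[-\sqrt3,\sqrt3]^N$ and the ball $\sqrt{N+2}\,\mathcal B$.
Both are centered with identity covariance, so no projection separates them and principal component analysis prefers no direction.
As in Corollary~\ref{cor.ellipsoids}, we may replace the ball by a Gaussian.
The fourth cumulant of the cube is $-\frac65\sum_ie_i^{\otimes4}$, where the $e_i$ are the coordinate vectors.
Hence for fixed $x>0$,
\[
M\sim xN^{3/4}\qquad\Longrightarrow\qquad\err(P)\to\Phi\big(-\sqrt6\,x^2/20\big).
\]

Finally, compare $Q$ with the cube obtained by applying a normalized Hadamard matrix to its first $n$ coordinates, where $n\asymp N^\delta$ and $0<\delta<1$.
The squared distance between the fourth cumulants is $\frac{72}{25}(n-1)$.
All cumulant differences are supported on $n$ coordinates, so the proof of~\eqref{eq.tail} bounds the later terms by $O(n(M/N)^5)$.
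Hence
\[
M\sim xNn^{-1/4}\qquad\Longrightarrow\qquad\err(P)\to\Phi\big(-\sqrt3\,x^2/10\big).
\]
Here $M\gg N^{3/4}$, so by the previous example each projected cube is at total variation distance $1-o(1)$ from the Gaussian with the same covariance.
The formula nevertheless gives their distance from each other.

\section{Future work}

Our results stop when $M$ becomes comparable to the effective rank.
In that regime the measurements remove a constant fraction of the variance, and we expect that $T$ in~\eqref{eq.noise} should be replaced by a posterior variance, as in~\cite{RP,BMDK}.
An exact result there would also cover classes whose spectra decay quickly.

We have not optimized $C_1$ or $C_2$, and our estimates of the error probability are additive.
Estimates with small relative error would allow the number of classes to grow.
It would also be useful to know whether the equivalence with noise holds for sparse or fast projections.

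\section{Appendix: Proofs}

\subsection{Tools}\label{sec.tools}

The letters $C$ and $c$ denote positive absolute constants that may change from line to line.
All our statements are invariant under a common dilation of the classes, so we assume throughout that
\[
\max_i\|\Sigma_i\|_{\mathrm{op}}=1,\qquad\text{and hence}\qquad r=T\leq N.
\]
We write $H^2(f,f'):=\int(\sqrt f-\sqrt{f'})^2\leq\int|f-f'|$.
We also write $\theta_t:=tX+B_t$, where $B$ is a standard Brownian motion independent of $X$.
Given $\theta_t$, the earlier path is independent of $X$, and the density of $X$ is multiplied by a constant times $e^{\langle\theta_t,x\rangle-t\|x\|^2/2}$.
This is Eldan's stochastic localization~\cite{Eldan}.
We use the standard filtering equations for such observations~\cite{LS}.

\begin{theorem}[\cite{BKL} for (i) and (iii), \cite{Letwin} for (ii)]\label{thm.tools}
Let $X$ be a log-concave random vector with mean $a$, covariance $\Gamma$ and cumulants $\kappa_j$. Then:
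\begin{itemize}
\item[(i)] $\Var h(X)\leq C\|\Gamma\|_{\mathrm{op}}\E\|\nabla h(X)\|^2$ for every locally Lipschitz $h$;
\item[(ii)] $\Var\|X-a\|^2\leq8\Tr\Gamma^2$;
\item[(iii)] $\|\kappa_{j+1}(u,\cdot,\dots,\cdot)\|^2\leq(j!)^2(C\|\Gamma\|_{\mathrm{op}})^j\langle\Gamma u,u\rangle$ for every $j\geq1$ and every vector $u$.
\end{itemize}
\end{theorem}

These forms follow from the isotropic ones by applying $\Gamma^{1/2}$, and they allow $X$ to lie in an affine subspace.
Summing (iii) over a basis bounds the $j$th term of~\eqref{eq.tail} by $r(Cm/r)^jj!$.
For $j\leq J$ and $m\leq r/(\log r)^2$, the ratio of consecutive bounds tends to zero, which proves~\eqref{eq.tail}.

We also use some classical facts; see~\cite{BGVV}.
Marginals, sections and convolutions preserve log-concavity.
A log-concave density on $\R$ is bounded by the reciprocal of its standard deviation.
A density $e^{-V(x)-t\|x\|^2/2}$ with $V$ convex has covariance at most $I/t$.
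Finally, the $L^8$ norm of a quadratic polynomial in a log-concave vector is at most $C$ times its $L^2$ norm~\cite{CW}.

\subsection{Two lemmas about a single class}

The first lemma says that one random measurement is nearly Gaussian.
The computation with two independent copies follows the approach of~\cite{Reeves}.

\begin{lemma}\label{lem.clt}
Let $X$ be log-concave with mean $a$ and covariance $\Gamma\neq0$.
For fixed $g$, let $f^g$ be the density of $\langle g,X\rangle$.
If $g$ is a standard Gaussian vector, then
\[
\E_gH^2\big(f^g,\mathcal N(\langle g,a\rangle,\Tr\Gamma)\big)\leq C\frac{\Tr\Gamma^2}{(\Tr\Gamma)^2}.
\]
\end{lemma}

\begin{proof}
We may assume that $a=0$, that $\Tr\Gamma=1$, and that $v:=\Tr\Gamma^2\leq1/2$.
Let $\tilde f$ be the convolution of $f^g$ with $\mathcal N(0,v^2)$.
Since $f^g$ is unimodal,
\[
\int|f^g-\tilde f|\leq2v\sup f^g\leq2v\langle\Gamma g,g\rangle^{-1/2}.
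\]
Chebyshev's inequality gives $\Pr(\langle\Gamma g,g\rangle<1/2)\leq8v$, so $\E H^2(f^g,\tilde f)\leq Cv$.
It remains to compare $\tilde f$ with the standard normal density $\varphi$.

Let $X'$ be an independent copy of $X$, and put
\[
\omega:=\big(\|X\|^2+v^2-1,\ \|X'\|^2+v^2-1,\ \langle X,X'\rangle\big).
\]
Then $\|\E\omega\|\leq2v^2$.
Theorem~\ref{thm.tools}(ii) gives $\E\|\omega\|^2\leq Cv$, and hence $\E\|\omega\|^8\leq Cv^4$.
With $\mathcal I:=\{y:y^2\leq4\log(1/v)\}$, we have
\[
H^2(\tilde f,\varphi)\leq\int_{\mathcal I}\frac{(\tilde f-\varphi)^2}{\varphi}+\int_{\mathcal I^c}(\tilde f+\varphi).
\]
Let $\varphi_s$ denote the $\mathcal N(0,s)$ density.
Since $\E_g\tilde f=\E\varphi_{1+\omega_1}$, the last integral has expectation at most $\Pr(\omega_1>1)+Cv\leq Cv$.
The first integral has expectation $\E\mathcal K(\omega)$, where
\[
\mathcal K(\omega):=\int_{\mathcal I}\Big(\frac{\phi_\omega(y,y)}{\varphi(y)}-\varphi_{1+\omega_1}(y)-\varphi_{1+\omega_2}(y)+\varphi(y)\Big)dy
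\]
and $\phi_\omega$ is the centered bivariate normal density with variances $1+\omega_1,1+\omega_2$ and covariance $\omega_3$.

We have $\mathcal K(0)=0$.
For $\|\omega\|\leq1/10$, the first two $\omega$-derivatives of the integrand are bounded by $C(1+y^4)e^{-y^2/4}$, so those of $\mathcal K$ are bounded by $C$.
For every value that $\omega$ takes, $\int\phi_\omega(y,y)dy$ is the density at $0$ of a Gaussian with variance at least $2v^2$.
Since $1/\varphi\leq Cv^{-2}$ on $\mathcal I$, this gives $|\mathcal K(\omega)|\leq Cv^{-3}$.
Altogether,
\[
|\mathcal K(\omega)-\langle\nabla\mathcal K(0),\omega\rangle|\leq C\|\omega\|^2+Cv^{-3}\|\omega\|^8,
\]
and so $\E\mathcal K(\omega)\leq Cv$.
\end{proof}

The second lemma says that our observations are far too few to reconstruct $X$.

\begin{lemma}\label{lem.mean}
Let $X$ have a log-concave density on $\R^N$, with mean $\bar x$ and with covariance $\Sigma\preceq I$ of trace at most $T\leq N$.
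Let $M\geq1$ and $\tau:=M/T\leq1/4$.
Take any matrix $P$ with $k\leq2M$ rows and any $t\leq\sqrt\tau$, and put $a:=\E[X\mid PX,\theta_t]$.
Then
\[
\E\big(\|a-\bar x\|-C\tau^{1/4}\sqrt T\big)_+^2\leq\frac C{\sqrt\tau}
\qquad\text{and}\qquad
\E\|a-\bar x\|^2\leq C\sqrt\tau\,T.
\]
\end{lemma}

\begin{proof}
The second bound follows from the first, because $1/\sqrt\tau\leq\sqrt\tau\,T$.
Since $a$ is a martingale in $t$, Jensen's inequality lets us assume $t=\sqrt\tau$.
Put $b:=\E[X\mid\theta_t]$.

We first bound $b-\bar x$ by a maximal correlation argument; compare~\cite{KO}.
Fix a coordinate $l$, write $b_l-\bar x_l=h(\theta_t)$, and let $\bar h(x):=\E h(tx+B_t)$.
Then $\nabla\bar h(x)=\E[h(tx+B_t)B_t]$, so $\|\nabla\bar h(x)\|^2\leq t\,\E h(tx+B_t)^2$.
By Theorem~\ref{thm.tools}(i),
\[
\E h(\theta_t)^2=\operatorname{Cov}(\bar h(X),X_l)\leq\big(Ct\,\Sigma_{ll}\,\E h(\theta_t)^2\big)^{1/2}.
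\]
Solving and summing over $l$ gives $\E\|b-\bar x\|^2\leq CtT$.
The Jacobian of $b$ with respect to $\theta_t$ is the posterior covariance, so $b$ is $(1/t)$-Lipschitz.
The vector $\theta_t$ is log-concave with covariance at most $2tI$.
Hence $\Var\|b-\bar x\|\leq C/t$, and so
\begin{equation}\label{eq.b}
\E\big(\|b-\bar x\|-C\sqrt{tT}\big)_+^2\leq C/t.
\end{equation}

To bound $a-b$, condition on $\theta_t$.
We may assume $P$ has rank $k\geq1$.
Let $f$ be the density of $X$, let $\varrho$ be the density of $PX$, and let $a(y)$ be the mean of $X$ on the fiber $\{Px=y\}$.
Fix $y,y'$ and put $w:=a(y)-a(y')$.
For all $x,x'$,
\[
f\Big(\frac{x+x'}2\Big)\geq\sqrt{f(x)f(x')}\,e^{t\|x-x'\|^2/8}
\geq e^{-t\|w\|^2/8}\sqrt{f(x)e^{t\langle w,x\rangle/2}\cdot f(x')e^{-t\langle w,x'\rangle/2}}.
\]
Apply the Pr\'ekopa--Leindler inequality to the fibers over $y$, $y'$ and their midpoint, and then Jensen's inequality on the first two fibers.
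This gives
\[
\varrho\Big(\frac{y+y'}2\Big)\geq\sqrt{\varrho(y)\varrho(y')}\,e^{t\|w\|^2/8}.
\]
In terms of $\iota(y):=\log(\sup\varrho/\varrho(y))$, we obtain $t\|a(y)-a(y')\|^2\leq4\iota(y)+4\iota(y')$.

Integrate the inequality $\sqrt{\varrho(y)\varrho(y')}\leq\varrho((y+y')/2)$ over $y$ and take the supremum over $y'$.
This shows that $\E e^{\iota(PX)/2}\leq2^k$, so $\E\iota(PX)\leq2k$ and $\E(\iota(PX)-2k)_+\leq2$.
Averaging the previous bound over $y'\sim\varrho$ gives $t\|a(y)-b\|^2\leq4\iota(y)+8k$.
Therefore
\[
\E\big(\|a-b\|-\sqrt{16k/t}\big)_+^2\leq\E\big(\|a-b\|^2-16k/t\big)_+\leq8/t.
\]
Since $k/t\leq2tT$, combining this with~\eqref{eq.b} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.equiv}}

Put $\tau:=M/T$, $\beta:=c_0\eps^3$ and $\rho:=\beta^6$, where $c_0$ is a small absolute constant.
By taking $C_1$ large, we may assume that $\tau$ and $1/M$ are smaller than any prescribed fixed power of $\beta$.

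\subsubsection*{Step 1: Distant classes}
Suppose that $|\lambda|>\rho$ or $\|c_1-c_2\|>\rho\sqrt T$, and label the classes so that $T_1\leq T_2=T$.
Over the randomness of both $P$ and $X$, the statistic $\|P(X-c_1)\|^2/M$ has mean $T_1$ in class $1$ and mean $R:=T+\|c_1-c_2\|^2$ in class $2$.
These means differ by at least $\rho^2R/2$.
By Theorem~\ref{thm.tools}(i), both variances are at most $CR^2/M+CR\leq CR^2/M$.
Hence $\E\err(P)\leq C/(\rho^4M)\leq\eps^2$.
In the noise experiment, thresholding either the scalar or the component along $c_1-c_2$ gives $e(M)\leq C/(\rho^2M)\leq\eps$.
The theorem then follows from Markov's inequality.

From now on, we place the origin at $(c_1+c_2)/2$ and assume
\begin{equation}\label{eq.near}
|\lambda|\leq\rho,\qquad\|c_1\|=\|c_2\|\leq\rho\sqrt T/2.
\end{equation}

\subsubsection*{Step 2: A hybrid experiment}
Fix a matrix $P$ with any number of rows.
Let $\mathcal F_s$ be generated by $PX$ and the process
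\[
s'\cdot\big(X/\sqrt T,\ (\log T_L)/\sqrt2\big)+B'_{s'},\qquad0\leq s'\leq s,
\]
where $B'$ is an independent Brownian motion in $\R^{N+1}$.
Observing this process is equivalent to observing~\eqref{eq.noise} with $m=s$.
Its first $N$ coordinates are equivalent to $\theta_{s/T}$.

Put $p_i:=\Pr(L=i\mid\mathcal F_s)$ and $p:=p_1$, and let $\E_i$ denote expectation given $L=i$.
Thus $\E[p_iY]=\frac12\E_iY$ for $\mathcal F_s$-measurable $Y\geq0$.
Where $p_i>0$, the law $\nu_i$ of $X$ given $\mathcal F_s$ and $L=i$ is log-concave.
Denote its mean and covariance by $a_i$ and $\Gamma_i$.
Expressions multiplied by $p_i$ are understood to vanish where $p_i=0$.
Define
\[
\psi(x):=\sqrt{(2x-1)^2+\beta^2},\qquad\Psi(P,s):=\E\psi(p),\qquad d^2:=\frac{\|a_1-a_2\|^2}T+\lambda^2.
\]
We have $0<\psi''\leq4/\beta$ and $|\psi'''|\leq C/\beta^2$ on $\R$, and $\psi''\geq\beta^2$ on $[0,1]$.
The optimal error given $\mathcal F_s$ is $(1-\E|2p-1|)/2$.
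Writing $\emptyset$ for the matrix with no rows, we therefore have
\begin{equation}\label{eq.smooth}
0\leq\Psi(P,0)-(1-2\err(P))\leq\beta,\qquad0\leq\Psi(\emptyset,s)-(1-2e(s))\leq\beta.
\end{equation}
By the filtering equation, $p$ is a continuous martingale whose quadratic variation has rate $(p_1p_2d)^2$.
It\^o's formula gives
\begin{equation}\label{eq.ds}
\partial_s\Psi(P,s)=\E G_0,\qquad G_0:=\tfrac12\psi''(p)(p_1p_2d)^2.
\end{equation}
Since $\E_i\|a_i\|^2\leq\E_i\|X\|^2\leq2T$, we have $0\leq\partial_s\Psi\leq C/\beta$.

Now append a row $g$ to $P$, and let $D(g)\in[0,1]$ be the resulting increase in $\Psi(P,s)$.
In Steps~3 and~4 we assume that $P$ has at most $2M$ rows and that $s\leq2M$.
In that case, for almost every $g$, the variable $\langle g,X\rangle$ has a density $f_i^g$ under $\nu_i$.
Put $\psi_p(x):=\psi(x)-\psi(p)-\psi'(p)(x-p)$.
Bayes' rule gives
\[
D(g)=\E G(f_1^g,f_2^g),\qquad
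G(f_1,f_2):=\int(p_1f_1+p_2f_2)\,\psi_p\Big(\frac{p_1f_1}{p_1f_1+p_2f_2}\Big).
\]
We record two properties of $G$.
First, the bounds $\psi_p(x)\leq2(x-p)^2/\beta$ and $p_1f_1+p_2f_2\geq p_1p_2(f_1+f_2)$ imply
\begin{equation}\label{eq.Gupper}
G(f_1,f_2)\leq4\beta^{-1}p_1p_2H^2(f_1,f_2).
\end{equation}
Second, $\psi_p\geq0$ and $\psi_p''\leq4/\beta$ on $\R$, so $(\psi_p')^2\leq8\psi_p/\beta$.
Thus $\sqrt{\psi_p}$ is $\sqrt{2/\beta}$-Lipschitz.
In polar coordinates, one sees that $S(u):=\|u\|\,\psi_p(u_1^2/\|u\|^2)^{1/2}$ is $(2/\sqrt\beta)$-Lipschitz on $\R^2$.
Since $\sqrt{G(f_1,f_2)}$ is the $L^2$ norm of $S(\sqrt{p_1f_1},\sqrt{p_2f_2})$, the triangle inequality and the bound $|x^2-y^2|\leq\beta^2y^2+2\beta^{-2}(x-y)^2$ give
\begin{equation}\label{eq.Gstable}
|G(f_1,f_2)-G(\gamma_1,\gamma_2)|\leq\beta^2G(\gamma_1,\gamma_2)+C\beta^{-3}\sum_ip_iH^2(f_i,\gamma_i)
\end{equation}
for any densities $\gamma_1,\gamma_2$.

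\subsubsection*{Step 3: The next measurement is nearly Gaussian}
Let $\mathcal G$ be the event that $p_1p_2>0$ and $\|a_1\|,\|a_2\|\leq\rho\sqrt T$.
If $\|a_i\|>\rho\sqrt T$, then~\eqref{eq.near} gives $\|a_i-c_i\|-C\tau^{1/4}\sqrt T\geq\|a_i\|/4$.
So Lemma~\ref{lem.mean} shows that $\E_i[\|a_i\|^2;\|a_i\|>\rho\sqrt T]\leq C/\sqrt\tau$.
On $\mathcal G^c\cap\{p_1p_2>0\}$, the index $i$ with the larger $\|a_i\|$ satisfies $\|a_i\|>\rho\sqrt T$ and $p_1p_2(1+d^2)\leq Cp_i\|a_i\|^2/(\rho^2T)$.
Consequently,
\begin{equation}\label{eq.bad}
\E\big[p_1p_2(1+d^2)1_{\mathcal G^c}\big]\leq\frac{C}{\rho^2\sqrt\tau\,T}=\frac{C\sqrt\tau}{\rho^2M}.
\end{equation}

On $\mathcal G$, define
\[
\sigma_i^2:=\E_i\|X\|^2-\|a_i\|^2=(1+O(\rho))T,\qquad\gamma_i^g:=\mathcal N(\langle g,a_i\rangle,\sigma_i^2),
\]
and put $h:=1_{\mathcal G}\sum_ip_iH^2(f_i^g,\gamma_i^g)$.
We have $\Tr\Gamma_i-\sigma_i^2=\xi_i$, where $\xi_i:=\E_i[\|X\|^2\mid\mathcal F_s]-\E_i\|X\|^2$.
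Theorem~\ref{thm.tools}(i) gives $\E_i\xi_i^2\leq CT$.
For variances in $[T/2,2T]$, a direct computation shows that
\begin{equation}\label{eq.gaussH}
H^2\big(\mathcal N(x,\sigma^2),\mathcal N(x',\sigma'^2)\big)\leq C\frac{(x-x')^2}T+C\frac{(\sigma^2-\sigma'^2)^2}{T^2}.
\end{equation}
Take $g$ to be standard Gaussian.
Then on $\mathcal G$,
\[
\E_gH^2(f_i^g,\gamma_i^g)\leq C(\Tr\Gamma_i^2+\xi_i^2)/T^2.
\]
Indeed, this is trivial if $|\xi_i|>T/4$, and otherwise it follows from Lemma~\ref{lem.clt} and~\eqref{eq.gaussH}.
Given $L=i$, the filtering equation reads $da_i=\Gamma_i\,dW/\sqrt T$ for a Brownian motion $W$.
The It\^o isometry and Lemma~\ref{lem.mean} give $\int_0^{2M}\E_i\Tr\Gamma_i^2\,ds\leq C\sqrt\tau\,T^2$.
Together with~\eqref{eq.bad}, this shows that the remainder
\[
\mathcal R(P,s):=\E_g\E\big[h+p_1p_2(1+d^2)1_{\mathcal G^c}\big]
\]
satisfies
\begin{equation}\label{eq.remainder}
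\int_0^{2M}\mathcal R(P,s)\,ds\leq C\sqrt\tau/\rho^2.
\end{equation}

\subsubsection*{Step 4: The value of one measurement}
We evaluate $\E_gG(\gamma_1^g,\gamma_2^g)$ on $\mathcal G$.
Put $u:=\|a_1-a_2\|/\sigma_2$ and $w:=\log(\sigma_1/\sigma_2)$.
Because $\|c_1\|=\|c_2\|$,
\[
\sigma_1^2-\sigma_2^2=T_1-T_2-\langle a_1-a_2,a_1+a_2\rangle=T\big(\sqrt2\lambda+O(\rho d)\big).
\]
It follows that $\sqrt2w=\lambda+O(\rho d)$ and $u^2+2w^2=(1+O(\rho))d^2$.
Also $d\leq3\rho$.

Draw $g$ and then $y\sim\gamma_2^g$.
In terms of two independent standard normal variables $z,z'$, the ratio $q:=\gamma_1^g(y)/\gamma_2^g(y)$ satisfies
\[
\log q=-w+\frac{z^2}2-\frac{e^{-2w}(z-uz')^2}2=uzz'+w(z^2-1)+O\big(d^2(z^2+z'^2)\big).
\]
In particular $|\log q|\leq Cd(1+z^2+z'^2)$, so $\E q^{\pm20}\leq C$ when $c_0$ is small.
The updated posterior probability $p'$ satisfies $p'-p=p_1p_2(q-1)/(p_1q+p_2)$, and the mixture $p_1\gamma_1^g+p_2\gamma_2^g$ has density $p_1q+p_2$ with respect to $\gamma_2^g$.
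Since $\E(uzz'+w(z^2-1))^2=u^2+2w^2$, the second moment and the third absolute moment of $p'-p$ under the mixture are
\begin{align*}
(p_1p_2)^2\,\E\frac{(q-1)^2}{p_1q+p_2}&=(1+O(\rho))(p_1p_2d)^2,\\
(p_1p_2)^3\,\E\frac{|q-1|^3}{(p_1q+p_2)^2}&\leq C(p_1p_2d)^3.
\end{align*}
Taylor's theorem and the bounds on $\psi''$ and $\psi'''$ now give
\[
\E_gG(\gamma_1^g,\gamma_2^g)=(1+O(\rho/\beta^4))G_0=(1+O(\beta^2))G_0.
\]
On $\mathcal G$ we combine this with~\eqref{eq.Gstable}.
Off $\mathcal G$, both $G(f_1^g,f_2^g)$ and $G_0$ are at most $C\beta^{-1}p_1p_2(1+d^2)$.
By~\eqref{eq.ds},
\begin{equation}\label{eq.first}
|\E_gD(g)-\partial_s\Psi|\leq C\beta^2\partial_s\Psi+C\beta^{-3}\mathcal R.
\end{equation}

To obtain a statement for most $P$, we also need the second moment of $D(g)$.
By~\eqref{eq.Gupper}, the triangle inequality for $H$, and~\eqref{eq.gaussH},
\[
D(g)\leq\frac C\beta\E\Big[1_{\mathcal G}\,p_1p_2\Big(\frac{\langle g,a_1-a_2\rangle^2}T+d^2\Big)\Big]+\frac C\beta\E\big[h+p_1p_21_{\mathcal G^c}\big].
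\]
If $0\leq D\leq\min\{1,x+y\}$ with $x,y\geq0$, then $D^2\leq2x^2+2y$.
Using Jensen's inequality on the first term, we get
\begin{equation}\label{eq.second}
\E_gD(g)^2\leq C\beta^{-2}\E\big[1_{\mathcal G}(p_1p_2)^2d^4\big]+C\beta^{-1}\mathcal R\leq C\beta^{-4}\rho^2\partial_s\Psi+C\beta^{-1}\mathcal R.
\end{equation}

\subsubsection*{Step 5: Trading measurements for noise}
Let $F$ be a function on $[0,2]$ such that $\beta\leq F'\leq5$ and $F'$ is $2$-Lipschitz.
Put $V_k(s):=\E F(\Psi(P_k,s))$, where $P_k$ is a Gaussian matrix with $k$ rows.
We have $|F(\Psi+D)-F(\Psi)-F'(\Psi)D|\leq D^2$.
So for $k\leq2M$ and almost every $s\leq2M$, inequalities~\eqref{eq.first} and~\eqref{eq.second} give
\[
|V_{k+1}(s)-V_k(s)-V_k'(s)|\leq\beta V_k'(s)+C\beta^{-3}\E\mathcal R(P_k,s).
\]
For every $k$, both $V_{k+1}-V_k$ and $V_k'$ lie in $[0,C/\beta]$.

Make the number of rows Poisson by setting $V(m,s):=\sum_ke^{-m}\frac{m^k}{k!}V_k(s)$.
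This function is Lipschitz and nondecreasing in each variable, and $\partial_mV$ is the Poisson average of $V_{k+1}-V_k$.
For $m\leq3M/2$, the values $k>2M$ have total weight at most $e^{-cM}$.
By~\eqref{eq.remainder}, there is a function $E\geq0$ on $[0,3M/2]\times[0,2M]$ such that
\[
|\partial_mV-\partial_sV|\leq\beta\,\partial_sV+E\quad\text{a.e.},\qquad
\int_0^{2M}E(m,s)\,ds\leq C\beta^{-15}\sqrt\tau+C\beta^{-1}Me^{-cM}\leq\beta^3.
\]
Along almost every line $m\mapsto(m,s_0-(1+\beta)m)$, the derivative of $V$ is at most $E$.
Integrate over $0\leq m\leq(1+\beta)M$, average over $s_0\in[(1+3\beta)M,(1+4\beta)M]$, and use monotonicity at both endpoints.
This gives
\[
V((1+\beta)M,0)\leq V_0((1+4\beta)M)+2\beta^2.
\]
Along almost every line $m\mapsto(m,s_0-(1-\beta)m)$, the derivative is at least $-E$.
For $s_0\in[(1-3\beta)M,(1-2\beta)M]$, such a line reaches $s=0$ at some $m\leq(1-\beta)M$.
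Averaging as before gives
\[
V((1-\beta)M,0)\geq V_0((1-3\beta)M)-2\beta^2.
\]
A Poisson variable with mean $(1\pm\beta)M$ falls on the other side of $M$ with probability at most $C/(\beta^2M)$.
Since $V_k(0)$ is nondecreasing in $k$, we conclude that
\[
F(x_-)-\beta\leq\E F(\Psi(P_M,0))\leq F(x_+)+\beta,
\]
where $x_-:=\Psi(\emptyset,(1-3\beta)M)$ and $x_+:=\Psi(\emptyset,(1+4\beta)M)$.

Apply the upper bound with $F(x)=\beta x+(x-x_+)_+^2$ and the lower bound with $F(x)=\beta x-(x_--x)_+^2$.
Both $(\Psi(P_M,0)-x_+)_+^2$ and $(x_--\Psi(P_M,0))_+^2$ then have expectation at most $3\beta$.
Hence $x_--\eps\leq\Psi(P_M,0)\leq x_++\eps$ with probability at least $1-6\beta/\eps^2\geq1-\eps$.
The theorem follows from~\eqref{eq.smooth} and the monotonicity of $e$.
\qed

\subsection{Proof of Proposition~\ref{prop.noise}}

Passing to a subsequence, we may assume that $\Delta(m)$ has a limit in $[0,\infty]$.
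It suffices to treat finite limits.
Indeed, if $\Delta(m)\to\infty$, then for any fixed $\sigma>0$ we can eventually choose $m'\leq m$ with $\Delta(m')=\sigma$, and the finite case gives $e(m)\leq e(m')\to\Phi(-\sigma/2)$.
So assume that $\Delta(m)\to\sigma<\infty$ and $m\lambda^2\to\sigma_0^2$.
Put $t:=m/T\leq1/(\log T)^2$, and note that $Jt\to0$.

Let $\Pr_i$ denote the law of the path $\theta$ when $X\sim\mu_i$, and define
\[
\Lambda_i(s,\theta):=\log\int e^{\langle\theta,x\rangle-s\|x\|^2/2}d\mu_i(x),\qquad\kappa_j^{(i)}:=\nabla^j\Lambda_i(s,\theta_s).
\]
Up to time $s$, the density of $\Pr_i$ with respect to Wiener measure is $e^{\Lambda_i(s,\theta_s)}$.
The tensors $\kappa_j^{(i)}$ are the cumulants of a log-concave measure, and they equal $\kappa_j(\mu_i)$ at $s=0$.
Under $\Pr_i$ we have $d\theta=\kappa_1^{(i)}ds+dW$ for a Brownian motion $W$.
Differentiating under the integral gives
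\begin{equation}\label{eq.pde}
\partial_s\Lambda_i=-\tfrac12\big(\Tr\nabla^2\Lambda_i+\|\nabla\Lambda_i\|^2\big).
\end{equation}

\subsubsection*{Step 1: The covariances stay bounded}
We use the trace-power potential that is standard in stochastic localization; see, for example,~\cite{Chen}.
Write $\Gamma:=\kappa_2^{(i)}$, and let $\zeta_i$ be the first time at which $\|\Gamma\|_{\mathrm{op}}\geq2$ or $\Tr\Gamma\geq T^2$.
Under $\Pr_i$ we have $d\Gamma=\kappa_3^{(i)}(dW,\cdot,\cdot)-\Gamma^2ds$.
Let $n:=\lceil3\log T\rceil$, and let $(\alpha_l,u_l)$ be the eigenpairs of $\Gamma$.
The second derivative of $\Tr\Gamma^n$ in a symmetric direction $Y$ is at most $n^2\Tr(\Gamma^{n-2}Y^2)$.
So by Theorem~\ref{thm.tools}(iii), the drift of $\Pi:=\Tr\Gamma+\Tr\Gamma^n$ before $\zeta_i$ is at most
\[
n^2\sum_l\alpha_l^{n-2}\|\kappa_3^{(i)}(u_l,\cdot,\cdot)\|^2\leq Cn^2\sum_l\alpha_l^{n-1}\leq Cn^2\Pi.
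\]
Initially $\Pi\leq2T$, while $\Pi\geq T^2$ at time $\zeta_i$.
Hence
\begin{equation}\label{eq.stop}
{\Pr}_i(\zeta_i\leq t)\leq2e^{Cn^2t}/T\longrightarrow0.
\end{equation}
Put $\zeta:=\min\{\zeta_1,\zeta_2\}$.
Up to time $\zeta$, Theorem~\ref{thm.tools}(iii) provides an absolute constant $C_0$ such that, for all $j\geq1$ and all unit vectors $u$,
\begin{equation}\label{eq.flat}
\|\kappa_{j+1}^{(i)}(u,\cdot,\dots,\cdot)\|\leq j!\,C_0^j,\qquad\|\kappa_{j+1}^{(i)}\|\leq j!\,C_0^jT.
\end{equation}

\subsubsection*{Step 2: The cumulant differences}
The evolution of the cumulants of one measure under stochastic localization is used in~\cite{BKL}.
Here we follow two measures that are driven by the same observation.
Work under $\Pr_1$, and put
\[
U:=\Lambda_1-\Lambda_2,\qquad D_j:=\kappa_j^{(1)}-\kappa_j^{(2)},\qquad\bar\kappa_j:=\tfrac12\big(\kappa_j^{(1)}+\kappa_j^{(2)}\big).
\]
By~\eqref{eq.pde}, $\partial_sU+\frac12\Tr\nabla^2U=-\frac12\langle\nabla U,\nabla\Lambda_1+\nabla\Lambda_2\rangle$.
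It\^o's formula shows that the log-likelihood ratio $\ell_s:=U(s,\theta_s)$ satisfies
\begin{equation}\label{eq.llr}
d\ell=\langle D_1,dW\rangle+\tfrac12\|D_1\|^2ds.
\end{equation}
Differentiating the equation for $U$ a total of $j$ times gives $dD_j=D_{j+1}(dW,\cdot,\dots,\cdot)+b_j\,ds$, where
\[
b_j=-\kappa_{j+1}^{(2)}(D_1,\cdot,\dots,\cdot)-\sum_{\emptyset\neq S\subsetneq\{1,\dots,j\}}D_{|S|+1}*_S\bar\kappa_{j-|S|+1}.
\]
Here $*_S$ contracts one index of each factor, and places the remaining indices of the two factors in the positions $S$ and $S^c$, respectively.
The first term collects the drift of $\theta$ and the two extreme terms of the Leibniz rule.
By the first bound in~\eqref{eq.flat}, up to time $\zeta$,
\begin{equation}\label{eq.drift}
\|b_j\|\leq\sum_{l=0}^{j-1}\binom jl(j-l)!\,C_0^{j-l}\|D_{l+1}\|=\sum_{l=0}^{j-1}\frac{j!}{l!}C_0^{j-l}\|D_{l+1}\|.
\end{equation}

Fix $t_0\leq t$.
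For $s\leq t_0$, define
\[
w_j(s):=\frac{(t_0-s)^{j-1}}{(j-1)!},\qquad\mathcal E(s):=\sum_{j=1}^Jw_j(s)\|D_j(s)\|^2.
\]
This quantity interpolates between $\mathcal E(t_0)=\|D_1(t_0)\|^2$ and the deterministic number
\[
\mathcal E(0)=\mathcal D(t_0):=\sum_{j=1}^J\frac{t_0^{j-1}}{(j-1)!}\|\kappa_j(\mu_1)-\kappa_j(\mu_2)\|^2.
\]
Since $w_{j+1}'=-w_j$, the It\^o corrections telescope against the derivatives of the weights:
\[
d\mathcal E=\Big(w_J\|D_{J+1}\|^2+2\sum_{j=1}^Jw_j\langle D_j,b_j\rangle\Big)ds+2\sum_{j=1}^Jw_j\big\langle D_j,D_{j+1}(dW,\cdot,\dots,\cdot)\big\rangle.
\]
We bound the three terms up to time $\zeta$, for $T$ large.
First, \eqref{eq.flat} gives
\[
w_J\|D_{J+1}\|^2\leq CJ^2T^2(C_0^2Jt)^{J-1}\leq1,
\]
because $J\geq\log T$ and $Jt\to0$.
Second, $w_j\leq t^{j-1-l}\frac{l!}{(j-1)!}w_{l+1}$ for $l<j$, so~\eqref{eq.drift} gives
\[
\sqrt{w_j}\,\|b_j\|\leq C_0J\sum_{l=0}^{j-1}(C_0^2Jt)^{(j-1-l)/2}\sqrt{w_{l+1}}\,\|D_{l+1}\|.
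\]
Young's convolution inequality yields $\sum_jw_j\|b_j\|^2\leq CJ^2\mathcal E$, so the second term is at most $CJ\mathcal E$ in absolute value.
Third, by the Cauchy--Schwarz inequality and~\eqref{eq.flat}, the quadratic variation of the last term has rate at most
\[
16\,\mathcal E\sum_{j=1}^Jw_j(j!\,C_0^j)^2\leq C\mathcal E\sum_{j=1}^Jj^2(C_0^2Jt)^{j-1}\leq C\mathcal E.
\]
Gr\"onwall's inequality, after the usual localization, gives $\E_1\mathcal E(s\wedge\zeta)\leq2(\mathcal D(t_0)+1)$.
Substituting this into the three bounds yields
\[
\E_1|\mathcal E(t_0\wedge\zeta)-\mathcal D(t_0)|\leq C(Jt+\sqrt t)(\mathcal D(t_0)+1).
\]
Restrict to the event $\{t_0<\zeta\}$ and integrate over $t_0\in[0,t]$.
Since $\int_0^t\mathcal D=\Delta(m)^2-m\lambda^2$ is bounded,
\begin{equation}\label{eq.qv}
\E_1\int_0^{t\wedge\zeta}\big|\|D_1(s)\|^2-\mathcal D(s)\big|\,ds\longrightarrow0.
\end{equation}

\subsubsection*{Step 3: The likelihood ratio}
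By~\eqref{eq.llr} and~\eqref{eq.qv}, $\E_1|\ell_{t\wedge\zeta}|$ is bounded.
For any $x>0$, changing measure at time $t\wedge\zeta$ gives
\[
{\Pr}_1(\zeta\leq t)\leq{\Pr}_1(\zeta_1\leq t)+{\Pr}_1(\ell_{t\wedge\zeta}>x)+e^x\,{\Pr}_2(\zeta_2\leq t).
\]
Use~\eqref{eq.stop} and then let $x\to\infty$ to see that $\Pr_1(\zeta\leq t)\to0$.
Now~\eqref{eq.qv} shows that $\int_0^t\|D_1\|^2ds\to\sigma^2-\sigma_0^2$ in probability.
Writing the martingale in~\eqref{eq.llr} as a time-changed Brownian motion, we conclude that $\ell_t$ converges in law to a normal variable with variance $\sigma^2-\sigma_0^2$ and mean equal to half its variance.

The scalar in~\eqref{eq.noise} contributes an independent log-likelihood ratio with law $\mathcal N(m\lambda^2/2,m\lambda^2)$.
The total log-likelihood ratio $\ell$ therefore converges in law to $\mathcal N(\sigma^2/2,\sigma^2)$, and
\[
e(m)=\tfrac12\E_1\min\{1,e^{-\ell}\}\longrightarrow\Phi(-\sigma/2).
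\]
This proves the proposition.
\qed

\subsection{Proof of Theorem~\ref{thm.formula}}

Take $C_2:=2C_1+3$, and apply Theorem~\ref{thm.equiv} with $\eps:=\max\{M/r,1/M\}^{1/C_1}\to0$.
By Proposition~\ref{prop.noise}, it suffices to show that
\[
\Delta((1\pm\eps)M)^2=(1+o(1))\Delta(M)^2+o(1).
\]
If $M\geq\sqrt r$, then $\eps J\to0$, so every term of~\eqref{eq.Delta} changes by a factor $1+o(1)$, uniformly in $j$.
If $M<\sqrt r$, then the terms with $j\geq3$ sum to $o(1)$ by~\eqref{eq.tail}, and the remaining terms change by a factor $1+O(\eps)$.
\qed

\end{document}
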